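# A ZERO–ONE LAW FOR METRIC SUBREGULARITY UNDER FLAT PERTURBATIONS OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-graph multifunction between arbitrary Banach spaces is perturbed by $C^r$ mappings with vanishing $r$-jet, $1\le r\le\infty$. We show that metric subregularity holds either for all of these perturbations or only for a meagre set of them. We give a formula for the worst modulus of subregularity and show that a generic perturbation attains it. For finite $r$ and an Asplund range space, the alternative is decided by a critical limit set together with, if $r\ge2$, subregularity of the unperturbed multifunction. In particular, Gfrerer's first-order condition is sufficient on every Banach domain when the range space is Asplund, and it fails to be sufficient for every other range space. If the condition is violated and the domain admits a Lipschitz $C^1$ bump, then a generic $C^1$ perturbation with vanishing 1-jet destroys all Hölder error bounds as well.

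**Key words.** Metric subregularity, critical limit set, flat perturbations, Baire category, Asplund spaces

**AMS subject classifications.** 49J53, 90C31, 46B20

## 1. Introduction.

Consider the inclusion $\bar y\in G(x)$, where $G:X\rightrightarrows Y$ acts between nonzero real Banach spaces, and let $\bar x$ be a solution. After a translation, $(\bar x,\bar y)=(0,0)$. We ask when an error bound for this inclusion is insensitive to the terms of order higher than $r$ in the data.

**Definition 1.1.** Let $F:X\rightrightarrows Y$ and $0\in F(0)$. We denote by $\operatorname{srg}F$ the supremum of all $a>0$ such that
$$a\,\mathrm d(x,F^{-1}(0))\le \mathrm d(0,F(x))\quad\text{for all $x$ near }0 .$$
For $(x,y)\in\operatorname{gph}F$, we denote by $\operatorname{rg}F(x,y)$ the supremum of all $a>0$ such that
$$a\,\mathrm d(x',F^{-1}(y'))\le \mathrm d(y',F(x'))\quad\text{for all $(x',y')$ near }(x,y).$$
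In both cases $\sup\emptyset=0$. We call $F$ *(metrically) subregular* if $\operatorname{srg}F>0$.

Gfrerer [7, Theorem 2.2] introduced the critical limit set $\operatorname{Cr}G$, recalled in Definition 3.1, and proved two statements.

- **(A)** If $\operatorname{gph}G$ is closed, $Y$ has a Fréchet smooth renorm and $(0,0)\notin\operatorname{Cr}G$, then $G$ is subregular.
- **(B)** If $(0,0)\in\operatorname{Cr}G$, then $G+h$ is not subregular for some $C^1$ mapping $h$ with $h(0)=0$, $Dh(0)=0$.

The journal version [8] also proves (A) when both $X$ and $Y$ are Asplund, and it gives second-order conditions for constraint systems. Kruger [14] obtained finer sufficient conditions in terms of slopes. In finite dimensions, Gfrerer and Outrata [12] identified the condition in (A) with stability under small $C^1$ perturbations and with directional metric regularity. Radius theorems, which measure the smallest perturbation that destroys subregularity, are proved in [3, 10]. Critical limit sets of higher order were used in [9] for the weaker property of pseudo-subregularity.

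Statement (B) does not say how many perturbations are harmful, or how badly subregularity fails. It also does not extend to smoother perturbations.

*Example 1.2.* Let $G(x)=[-|x|^{3/2},|x|^{3/2}]$, $x\in\mathbb R$. The normals $(-\frac32t^{1/2},1)$ to the graph at $(t,t^{3/2})$ show that $(0,0)\in\operatorname{Cr}G$. But if $h\in C^2$ and $h(0)=h'(0)=0$, then $0\in(G+h)(x)$ for all $x$ near $0$. Hence $G+h$ is subregular.

For $G$ with closed graph we prove the following.

1. In all Banach spaces and for every order $r\in\mathbb N\cup\{\infty\}$, the least value of $\operatorname{srg}(G+h)$ over the $C^r$ perturbations with vanishing $r$-jet is $\min\{\operatorname{srg}G,\theta_r(G)\}$. Here $\theta_r$ measures metric regularity in horns of order $r$. A generic $h$ attains this value (Theorem 2.3). In particular, "some $h$" in (B) becomes "generic $h$".
2. For any given $X$, statement (A) with the renorming assumption deleted holds for all $G$ if and only if $Y$ is Asplund. There is a corresponding stability criterion of every finite order for subregular $G$ (Theorem 3.2).
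3. If $X$ admits a Lipschitz $C^1$ bump, then a generic $h$ in (B) destroys any prescribed nonlinear error bound. This fails whenever $X$ is not Asplund (Theorem 4.2).

Several ideas are borrowed. Horns come from Kuo's work [15] on sufficiency of jets, which concerns the topology of zero sets of smooth mappings. The use of Baire's theorem in a space of smooth perturbations follows Deville, Godefroy and Zizler [2]. Building perturbations from linear functionals is taken from [7]. Rough norms were used to produce sets without nontrivial normals by Fabian and Mordukhovich [6].

From now on $G$ has closed graph and $0\in G(0)$. We write $\mathbb N=\{1,2,\dots\}$, $B(x,\rho)$ for a closed ball, $\mathcal S_X$ for the unit sphere and $\operatorname{lip}h(x)$ for the local Lipschitz modulus. Products carry the sum norm, and $\inf\emptyset=\infty$. The Fréchet subdifferential is $\hat\partial$, and the set of $\epsilon$-normals to $D$ at $z\in D$ is
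$$\hat N_\epsilon(z;D)=\Big\{z^*\ \Big|\ \limsup_{D\ni u\to z}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le\epsilon\Big\}.$$
The main proofs use four known results.

**(E)** *Ekeland's principle* [5]. Let $f$ be lower semicontinuous (l.s.c.) and bounded below on a complete metric space $(M,d)$, and let $f(m_0)<\infty$. Then some $m\in M$ satisfies $f(m)+d(m,m_0)\le f(m_0)$ and minimizes $f+d(\cdot,m)$.

**(L)** *The extended Lyusternik–Graves theorem* [4], see also [11, Theorem 1.2]. If $F$ has closed graph, $y\in F(x)$ and $h$ is Lipschitz near $x$, then
$$\operatorname{rg}(F+h)(x,y+h(x))\ge\operatorname{rg}F(x,y)-\operatorname{lip}h(x).$$

**(F)** *Fabian's fuzzy sum rule* [16, Theorem 2.33]. Let $\psi$ be l.s.c. and $q$ Lipschitz on an Asplund space, and let $\psi+q$ attain a finite minimum at $w_1$. Then for each $\eta>0$ there are $w,w'\in B(w_1,\eta)$, $w^*\in\hat\partial\psi(w)$ and $q^*\in\hat\partial q(w')$ with $|\psi(w)-\psi(w_1)|\le\eta$ and $\|w^*+q^*\|\le\eta$.

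**(R)** *Rough norms* [2, Theorem I.5.3]. On a Banach space that is not Asplund there are an equivalent norm and a constant $c>0$ with the following property. For every $z$ there are nonzero $u_j\to0$ such that
$$\|z+u_j\|+\|z-u_j\|-2\|z\|\ge c\|u_j\|.\tag{1.1}$$

## 2. Conditions of arbitrary order for stable subregularity.

**Definition 2.1.** For $r\in\mathbb N$ and $\delta>0$, the *horn of order $r$* is
$$H_r(\delta):=\{(x,y)\mid \|x\|<\delta,\ \|y\|<\delta\|x\|^r\}.$$
We put
$$\theta_r(G):=\sup_{\delta>0}\ \inf\{\operatorname{rg}G(x,y)\mid (x,y)\in\operatorname{gph}G\cap H_r(\delta)\},\qquad \theta_\infty(G):=\sup_{r\in\mathbb N}\theta_r(G).$$
A continuous mapping $h:X\to Y$ is *$r$-flat* if $h(0)=0$, $\operatorname{lip}h(0)=0$ and $h(x)=o(\|x\|^r)$. It is *$\infty$-flat* if it is $r$-flat for every $r\in\mathbb N$.

Horns are open and contain no point with $x=0$.

For $r\in\mathbb N\cup\{\infty\}$, let $\mathcal P_r$ consist of all $h\in C^r(X,Y)$ such that, for each integer $0\le j\le r$, the derivative $D^jh$ vanishes at $0$ and is bounded on bounded sets. These mappings are $r$-flat by Taylor's formula. With uniform convergence of each of these derivatives on bounded sets, $\mathcal P_r$ is a Fréchet space, and so a Baire space. A property holds for *generic* $h\in\mathcal P_r$ if it holds on a dense $G_\delta$ subset.

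We need a certificate of poor regularity that survives uniformly small perturbations. Let $a,\rho>0$. We say that $F$ has an *$a$-gap at $(x,y)\in\operatorname{gph}F$ with radius $\rho$ and centre $z$* if
$$\|z-y\|<a\rho\qquad\text{and}\qquad z\notin\operatorname{cl}F(B(x,\rho)).$$
If $\operatorname{rg}F(x,y)>a$, then Definition 1.1 gives
$$\{z\mid\|z-y\|<a\rho\}\subset F(B(x,\rho))\quad\text{for all small }\rho>0,\tag{2.1}$$
so there are no $a$-gaps of small radius at $(x,y)$. The next lemma is a form of the classical density theorem of regularity theory, cf. [13].

**Lemma 2.2.** *Let $F:X\rightrightarrows Y$ have closed graph and let $a>0$.*

1. *Let $0<b<a$, $(x_0,y_0)\in\operatorname{gph}F$ and $z\in Y$. Assume that no point $(x,y)\in\operatorname{gph}F$ with*
$$b\|x-x_0\|+\|y-z\|\le\|y_0-z\|\tag{2.2}$$
*carries $a$-gaps of arbitrarily small radius. Then*
$$b\,\mathrm d(x_0,F^{-1}(z))\le\|y_0-z\|.\tag{2.3}$$
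2. *If $\operatorname{rg}F(\hat x,\hat y)<a$, then $F$ has $a$-gaps with radii $\rho_k\to0$ at points $(x_k,y_k)\to(\hat x,\hat y)$.*

*Proof.* 1. Apply (E) to the function $\|y-z\|$ on $\operatorname{gph}F$, with the metric $\max\{b\|x-x'\|,\frac12\|y-y'\|\}$ and the starting point $(x_0,y_0)$. The resulting point $(x,y)$ satisfies (2.2), so it suffices to show $y=z$.

Suppose $y\ne z$. Take $c\in(b,a)$ and $0<\rho<\|z-y\|/c$ such that there is no $a$-gap of radius $\rho$ at $(x,y)$. Then $y+c\rho(z-y)/\|z-y\|$ is the limit of points $y_j\in F(x_j)$ with $x_j\in B(x,\rho)$. Testing the minimality in (E) with $(x_j,y_j)$ and passing to the limit gives
$$\|y-z\|\le\|y-z\|-c\rho+\max\{b,c/2\}\rho ,$$
which is impossible.

2. Suppose the assertion fails. Then, for some $\eta>0$, there is no $a$-gap of radius less than $\eta$ at any point within distance $\eta$ of $(\hat x,\hat y)$. Fix $b$ with $\operatorname{rg}F(\hat x,\hat y)<b<a$. By part 1 there is $\tau>0$ such that (2.3) holds whenever $x_0\in B(\hat x,\tau)$, $y_0\in F(x_0)\cap B(\hat y,\tau)$ and $z\in B(\hat y,\tau)$. In particular, $b\,\mathrm d(\hat x,F^{-1}(z))\le\|z-\hat y\|$ for these $z$.

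If $b\|x_0-\hat x\|+2\|z-\hat y\|\le\tau$ and $\|y_0-\hat y\|>\tau$, it follows that
$$b\,\mathrm d(x_0,F^{-1}(z))\le b\|x_0-\hat x\|+\|z-\hat y\|\le\tau-\|z-\hat y\|\le\|y_0-z\|.$$
Thus (2.3) holds for all $(x_0,z)$ near $(\hat x,\hat y)$ and all $y_0\in F(x_0)$. Hence $\operatorname{rg}F(\hat x,\hat y)\ge b$, a contradiction. □

**Theorem 2.3.** *Let $X,Y$ be arbitrary Banach spaces, let $G$ have closed graph, let $r\in\mathbb N\cup\{\infty\}$, and put*
$$\mu_r(G):=\min\{\operatorname{srg}G,\ \theta_r(G)\}.$$

1. *For every $r$-flat $h$ we have $\theta_r(G+h)=\theta_r(G)$ and $\operatorname{srg}(G+h)\ge\mu_r(G)$.*
2. *For generic $h\in\mathcal P_r$ we have $\operatorname{srg}(G+h)=\mu_r(G)$.*
3. *$\mu_1(G)>0$ if and only if $\theta_1(G)>0$.*

*In particular, the set $\{h\in\mathcal P_r\mid G+h\text{ is subregular}\}$ equals $\mathcal P_r$ if $\mu_r(G)>0$, and it is meagre otherwise.*

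*Proof.* 1. The case $r=\infty$ follows from the finite cases by taking suprema, so let $r\in\mathbb N$. The multifunction $F:=G+h$ has closed graph.

Given $\delta,\epsilon>0$, choose $\delta'\in(0,\delta/2)$ such that $\|h(x)\|\le\frac\delta2\|x\|^r$ and $\operatorname{lip}h(x)\le\epsilon$ whenever $\|x\|<\delta'$. If $(x,y)\in\operatorname{gph}F\cap H_r(\delta')$, then $(x,y-h(x))\in\operatorname{gph}G\cap H_r(\delta)$, and (L) gives
$$\operatorname{rg}F(x,y)\ge\operatorname{rg}G(x,y-h(x))-\epsilon .$$
Hence $\theta_r(F)\ge\theta_r(G)$. Since $G=F-h$, equality holds.

Next we show that for every $b\in(0,\theta_r(F))$ there is $\gamma>0$ with
$$b\,\mathrm d(x_0,F^{-1}(0))\le\|y_0\|\qquad\forall (x_0,y_0)\in\operatorname{gph}F\cap H_r(\gamma).\tag{2.4}$$
Choose $a>b$ and $\delta\in(0,1]$ such that $\operatorname{rg}F>a$ on $\operatorname{gph}F\cap H_r(\delta)$. Put $\gamma:=\min\{b/2,2^{-r}\delta\}$. Let $(x_0,y_0)$ be as in (2.4), and let $(x,y)$ satisfy (2.2) with $z=0$. Then $\|x-x_0\|\le\|y_0\|/b\le\|x_0\|/2$. Therefore $\|x\|<\delta$ and
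$$\|y\|\le\|y_0\|<\gamma\|x_0\|^r\le\delta\|x\|^r .$$
So $(x,y)\in H_r(\delta)$. Now (2.4) follows from (2.1) and Lemma 2.2(1).

To estimate $\operatorname{srg}F$, let $0<b<\mu_r(G)$, take $\gamma$ from (2.4), and fix $\epsilon\in(0,\frac12)$. Let $x$ be so close to $0$ that
$$3\|x\|<\gamma,\qquad b\,\mathrm d(x,G^{-1}(0))\le\mathrm d(0,G(x)),\qquad \|h(u)\|\le\epsilon\gamma\|u\|^r\ \text{ for }\|u\|\le3\|x\| .$$
We claim that every $y\in F(x)$ satisfies
$$b\,\mathrm d(x,F^{-1}(0))\le(1+2\epsilon+3^r\epsilon)\|y\|.\tag{2.5}$$
If $\|y\|\ge b\|x\|$, this follows from $0\in F^{-1}(0)$. If $\|y\|<\gamma\|x\|^r$, it follows from (2.4). There remains the case
$$0<\gamma\|x\|^r\le\|y\|<b\|x\| .$$
Here $\|h(x)\|\le\epsilon\|y\|$ and $y-h(x)\in G(x)$. So there is $x'\in G^{-1}(0)$ with $b\|x-x'\|\le(1+2\epsilon)\|y\|$, and consequently $\|x'\|\le3\|x\|$. The point $(x',h(x'))$ belongs to $\operatorname{gph}F$, and it either equals $(0,0)$ or lies in $H_r(\gamma)$. In both cases
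$$b\,\mathrm d(x',F^{-1}(0))\le\|h(x')\|\le3^r\epsilon\gamma\|x\|^r\le3^r\epsilon\|y\| .$$
The triangle inequality gives (2.5). Letting $\epsilon\downarrow0$ and $b\uparrow\mu_r(G)$ proves part 1.

2. Let $a>\theta_r(G)$ be real and let $n\in\mathbb N$. Denote by $U(a,n)$ the set of all $h\in\mathcal P_r$ for which there are $(x,y)\in\operatorname{gph}G$ and $\rho\in(0,1/n)$ with
$$\|x\|<1/n,\qquad\|y+h(x)\|<a\rho,\qquad \mathrm d\big(0,(G+h)(B(x,\rho))\big)>0.\tag{2.6}$$
These inequalities survive any sufficiently small uniform change of $h$ on $B(x,\rho)$. Thus $U(a,n)$ is open.

To prove that it is dense, let $h_0\in\mathcal P_r$ and $F:=G+h_0$. Put $r_k:=r$ if $r<\infty$, and $r_k:=k$ otherwise. By part 1 we have $\theta_{r_k}(F)<a$. Hence the open set $H_{r_k}(1/k)$ contains a point of $\operatorname{gph}F$ at which $\operatorname{rg}F<a$. By Lemma 2.2(2), $F$ has an $a$-gap at some point $(x_k,y_k)$ whose radius $\rho_k$ and centre $z_k$ satisfy
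$$0<t_k:=\|x_k\|<1/k,\qquad\rho_k\le t_k/2,\qquad\|z_k\|<t_k^{r_k}/k .$$

Choose $p_k\in\mathcal S_{X^*}$ with $\langle p_k,x_k\rangle=t_k$. Fix $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$, and define
$$g_k(x):=-\chi(\langle p_k,x\rangle/t_k)\,z_k .$$
This mapping vanishes near $0$ and belongs to $\mathcal P_r$. For each fixed integer $0\le j\le r$,
$$\sup_X\|D^jg_k\|\le\frac{t_k^{\,r_k-j}}{k}\sup_{\mathbb R}|\chi^{(j)}|\to0 .$$
So $g_k\to0$ in $\mathcal P_r$. Moreover, $g_k=-z_k$ on $B(x_k,\rho_k)$. Therefore $F+g_k$ has an $a$-gap at $(x_k,y_k-z_k)$ with radius $\rho_k$ and centre $0$. This shows $h_0+g_k\in U(a,n)$ for $k\ge n$, and density follows.

If $h\in\bigcap_nU(a,n)$, then (2.6) yields points $x_n\to0$ with
$$\mathrm d(0,(G+h)(x_n))<a\,\mathrm d(x_n,(G+h)^{-1}(0)),$$
so $\operatorname{srg}(G+h)\le a$. Intersecting over all rational $a>\theta_r(G)$, we obtain $\operatorname{srg}(G+h)\le\theta_r(G)$ for generic $h$. This inequality is trivial if $\theta_r(G)=\infty$.

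For such $h$, part 1 applied to $G+h$ and $-h$ gives
$$\operatorname{srg}G\ge\min\{\operatorname{srg}(G+h),\theta_r(G)\}=\operatorname{srg}(G+h).$$
Thus $\operatorname{srg}(G+h)\le\mu_r(G)$, and part 1 gives equality.

3. Let $0<b<\theta_1(G)$, and take $\gamma$ from (2.4) with $F=G$ and $r=1$. If $\|x\|<\gamma$ and $y\in G(x)$, then either (2.4) applies to $(x,y)$, or $\gamma\,\mathrm d(x,G^{-1}(0))\le\gamma\|x\|\le\|y\|$. Hence $\operatorname{srg}G\ge\min\{b,\gamma\}>0$. The converse is trivial. □

Part 3 has no analogue for $r\ge2$. For $G(x)=\{x^2\}$ on $\mathbb R$ we have $\theta_r(G)=\infty$ for all $r\ge2$, while $\operatorname{srg}G=0$.

The case $r=\infty$ gives a finite determinacy statement.

**Corollary 2.4.** *If $G+h$ is subregular for a non-meagre set of $h\in\mathcal P_\infty$, then there is a finite $r$ such that $G+h$ is subregular for every $r$-flat $h$.*

*Proof.* By Theorem 2.3 we have $\mu_\infty(G)>0$. Hence $\mu_r(G)>0$ for some $r\in\mathbb N$, and Theorem 2.3(1) applies. □

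Every integer $r\ge2$ occurs as the least such order, as the following variant of [7, Example 1.2] shows.

*Example 2.5.* Let $m\ge2$ be an integer, equip $\mathbb R^2$ with the Euclidean norm, and put
$$G(x_1,x_2):=(x_2-|x_1|^m,\,-x_2-|x_1|^m)-\mathbb R^2_- .$$
Moving $x_2$ alone shows that $\operatorname{srg}G\ge1$. It also shows that $\operatorname{rg}G\ge1$ at all graph points where at most one of the two inequalities is active.

Where both are active, $y_1+y_2=-2|x_1|^m$ and $y_1-y_2=2x_2$. Such points lie outside $H_m(\delta)$ for small $\delta$. Hence $\theta_r(G)\ge1$ for $r\ge m$.

On the other hand, $y_1+y_2\ge-2|x_1|^m$ on the whole graph. For $t>0$ this gives
$$\operatorname{rg}G\big((t,0),-(t^m,t^m)\big)\le\sqrt2\,m\,t^{m-1},$$
so $\theta_r(G)=0$ for $r<m$. Thus every $m$-flat perturbation preserves subregularity, while a generic $h\in\mathcal P_{m-1}$ destroys it.

## 3. Characterizations by critical limit sets.

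We now express the condition $\theta_r(G)>0$ in pointbased form.

**Definition 3.1.** For $r\in\mathbb N$, the set $\operatorname{Cr}^rG$ consists of all $(v,x^*)\in Y\times X^*$ for which there exist $t_k\downarrow0$, $\epsilon_k\downarrow0$, $(v_k,x_k^*)\to(v,x^*)$ and $(u_k,y_k^*)\in\mathcal S_X\times\mathcal S_{Y^*}$ with
$$(-x_k^*,y_k^*)\in\hat N_{\epsilon_k}\big((t_ku_k,\,t_k^rv_k);\operatorname{gph}G\big).$$

The set $\operatorname{Cr}G$ of [7] is $\operatorname{Cr}^1G$. In contrast to the higher-order sets of [9], the dual variables here are not rescaled.

**Theorem 3.2.** *Let $X$ be an arbitrary nonzero Banach space, let $G$ have closed graph, and let $r\in\mathbb N$.*

1. *If $(0,0)\in\operatorname{Cr}^rG$, then $\theta_r(G)=0$. Hence $G+h$ is not subregular for generic $h\in\mathcal P_r$.*
2. *If $Y$ is Asplund and $(0,0)\notin\operatorname{Cr}^rG$, then $\theta_r(G)>0$. If in addition $r=1$ or $G$ is subregular, then $G+h$ is subregular for every $r$-flat $h$.*
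3. *If $Y$ is not Asplund, then there are a subregular multifunction $G_0:X\rightrightarrows Y$ with closed graph and a mapping $h\in\mathcal P_r$ such that $\operatorname{Cr}^rG_0=\operatorname{Cr}^r(G_0+h)=\emptyset$ and $G_0+h$ is not subregular.*

*Proof.* 1. Let $(-x^*,y^*)\in\hat N_\epsilon((x,y);\operatorname{gph}G)$ with $\|y^*\|=1$ and $\epsilon<1$. Suppose $0<a<\operatorname{rg}G(x,y)$, and let $\|v\|<1$. By (2.1), for small $\rho$ we have $y+a\rho v\in G(x_\rho)$ with some $x_\rho\in B(x,\rho)$. Hence
$$a\rho\langle y^*,v\rangle-\rho\|x^*\|\le(\epsilon+o(1))(1+a)\rho\qquad(\rho\downarrow0).$$
Dividing by $\rho$ and taking the supremum over $v$ gives $a-\|x^*\|\le\epsilon(1+a)$. We obtain the standard estimate
$$\operatorname{rg}G(x,y)\le\frac{\|x^*\|+\epsilon}{1-\epsilon}.$$
For sequences corresponding to $(0,0)\in\operatorname{Cr}^rG$, it follows that $\operatorname{rg}G(t_ku_k,t_k^rv_k)\to0$. These points eventually lie in each horn $H_r(\delta)$. So $\theta_r(G)=0$, and Theorem 2.3 applies.

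2. We first prove the following claim.

*If $Y$ is Asplund and $G$ has an $a$-gap of radius $\rho$ at $(x_0,y_0)$, then there are $(x',y')\in\operatorname{gph}G$ and $y^*\in\mathcal S_{Y^*}$ with*
$$\|x'-x_0\|<\rho,\qquad\|y'-y_0\|<2a\rho,\qquad(0,y^*)\in\hat N_{4a}((x',y');\operatorname{gph}G).\tag{3.1}$$

We eliminate the variable $x$, so that the sum rule is needed only in $Y$. Let $z$ be the centre of the gap, and let $\psi:Y\to[0,\infty]$ be the l.s.c. hull of $w\mapsto a\,\mathrm d(x_0,G^{-1}(w))$. Then $\psi(y_0)=0$. Also $\psi(z)\ge a\rho$, because a neighborhood of $z$ misses $G(B(x_0,\rho))$.

By (E) there is a point $w_1$ with
$$\psi(w_1)+\|w_1-z\|\le\|y_0-z\|<a\rho$$
that minimizes $\psi+q$, where $q:=\|\cdot-z\|+\frac14\|\cdot-w_1\|$. In particular $w_1\ne z$. At every point other than $z$, the convex function $q$ decreases in the direction of $z$ at rate at least $\frac34$. So its subgradients there have norm at least $\frac34$. Now (F) provides $w\in Y$ and $w^*\in\hat\partial\psi(w)$ with
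$$\|w^*\|\ge\tfrac12,\qquad\psi(w)+\|w-z\|<a\rho .\tag{3.2}$$

Choose $\tau>0$ such that $\psi(y)\ge\psi(w)+\langle w^*,y-w\rangle-a\|y-w\|$ for $y\in B(w,\tau)$. On the closed set $M:=\operatorname{gph}G\cap(X\times B(w,\tau))$ consider
$$\Phi(x,y):=a\|x-x_0\|-\langle w^*,y-w\rangle+a\|y-w\| .$$
Since $a\|x-x_0\|\ge\psi(y)$ on $\operatorname{gph}G$, we have $\Phi\ge\psi(w)$ on $M$. By the definition of $\psi$ there are $(x_j,y_j)\in M$ with $y_j\to w$ and $a\|x_j-x_0\|\to\psi(w)$. They form a minimizing sequence for $\Phi$.

By (E) there are points $(x_j',y_j')\in M$ that minimize $\Phi+a\|\cdot-(x_j',y_j')\|$ on $M$ and satisfy $\|(x_j',y_j')-(x_j,y_j)\|\to0$. Put $(x',y'):=(x_j',y_j')$ with $j$ large. Then $\|y'-w\|<\tau$, and (3.2) gives the two inequalities in (3.1). By minimality,
$$\langle w^*,y-y'\rangle\le2a\,(\|x-x'\|+\|y-y'\|)$$
for all $(x,y)\in\operatorname{gph}G$ near $(x',y')$. So $y^*:=w^*/\|w^*\|$ satisfies (3.1), and the claim is proved.

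Now suppose $\theta_r(G)=0$. For each $k$, the open set $H_r(1/k)$ contains a graph point at which $\operatorname{rg}G<1/k$. By Lemma 2.2(2) and the claim, it also contains a graph point $(x_k,y_k)$ with
$$(0,y_k^*)\in\hat N_{4/k}((x_k,y_k);\operatorname{gph}G)\quad\text{for some }y_k^*\in\mathcal S_{Y^*}.$$
Put $t_k:=\|x_k\|$, $u_k:=x_k/t_k$ and $v_k:=y_k/t_k^r$. Then $\|v_k\|<1/k$. Passing to a subsequence along which $t_k$ decreases, we obtain $(0,0)\in\operatorname{Cr}^rG$, contrary to the assumption. Hence $\theta_r(G)>0$. The remaining assertion follows from parts 1 and 3 of Theorem 2.3.

3. The assertion is invariant under equivalent renorming, so we may assume that the norm of $Y$ satisfies (1.1). Let $\Omega:=\{y\mid\|y\|\ge1\}$. We claim that
$$y\in\Omega,\quad y^*\in\hat N_\epsilon(y;\Omega)\quad\Longrightarrow\quad\|y^*\|\le(2+4/c)\,\epsilon.\tag{3.3}$$
This is clear at interior points, so let $\|y\|=1$. Take $u_j$ from (1.1) with $z=y$, and put
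$$\lambda_j^\pm:=\|y\pm u_j\|,\qquad y_j^\pm:=(y\pm u_j)/\lambda_j^\pm\in\Omega .$$
Then $y_j^\pm\to y$. The two vectors $\lambda_j^\pm(y_j^\pm-y)=\pm u_j+(1-\lambda_j^\pm)y$ have norm at most $2\|u_j\|$. Applying $y^*$ to their sum gives
$$-(\lambda_j^++\lambda_j^--2)\langle y^*,y\rangle\le4(\epsilon+o(1))\|u_j\| .$$
By (1.1), it follows that $-\langle y^*,y\rangle\le4\epsilon/c$.

For $\|v\|\le1$ and $t>0$ we have $y+t(y+v)\in\Omega$, and therefore $\langle y^*,y+v\rangle\le2\epsilon$. Adding the last two estimates proves (3.3).

Fix $e\in\mathcal S_Y$ and $p\in\mathcal S_{X^*}$, and put
$$G_0(x):=\Omega-e,\qquad h(x):=\langle p,x\rangle^{2r}e .$$
Then $h\in\mathcal P_r$, and $G_0$ is subregular because $G_0^{-1}(0)=X$. All values of $G_0$ and of $G_0+h$ are translates of $\Omega$. Hence the second component of an $\epsilon$-normal to either graph is an $\epsilon$-normal to $\Omega$. By (3.3), both critical limit sets are empty.

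Near $0$, the set $(G_0+h)^{-1}(0)$ coincides with $\ker p$. So for $x$ near $0$,
$$\mathrm d(x,(G_0+h)^{-1}(0))=|\langle p,x\rangle|,\qquad\mathrm d(0,(G_0+h)(x))\le\langle p,x\rangle^{2r}.$$
Thus $G_0+h$ is not subregular. □

Spaces with a Fréchet smooth renorm are Asplund. Hence part 2 with $r=1$ contains both (A) and its variant in [8]. By part 3, the assumption on $Y$ cannot be weakened, even for $X=\mathbb R$.

## 4. First-order conditions and nonlinear error bounds.

One might hope that the perturbations in (B) leave at least a Hölder error bound. We show that on a domain with a Lipschitz $C^1$ bump they generically do not.

**Definition 4.1.** A *gauge* is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. A multifunction $F$ with $0\in F(0)$ is *$\varphi$-subregular* if, for some $\kappa>0$,
$$\varphi\big(\mathrm d(x,F^{-1}(0))\big)\le\kappa\,\mathrm d(0,F(x))\quad\text{for all $x$ near }0 .$$
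It is *Hölder subregular* if this holds with $\varphi(t)=t^q$ for some $q\ge1$.

A *bump* is a nonzero real function with bounded support. Every space with a Fréchet smooth renorm admits a Lipschitz $C^1$ bump. This includes all reflexive spaces and all separable Asplund spaces [2].

**Theorem 4.2.** *Let $Y$ be an arbitrary nonzero Banach space.*

1. *Assume that $X$ admits a Lipschitz $C^1$ bump and that $G$ has closed graph. Assume $\theta_1(G)=0$, which holds in particular if $(0,0)\in\operatorname{Cr}G$. Then for each gauge $\varphi$, the multifunction $G+h$ fails to be $\varphi$-subregular for generic $h\in\mathcal P_1$. In particular, for generic $h\in\mathcal P_1$ it is not Hölder subregular of any order.*
2. *If $X$ is not Asplund, then there is a multifunction $G_0:X\rightrightarrows Y$ with closed graph and $(0,0)\in\operatorname{Cr}G_0$ such that $G_0+h$ is Hölder subregular with $q=2$ for every $h\in\mathcal P_1$.*

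*Proof.* 1. Let $V_n$ be the set of all $h\in\mathcal P_1$ for which there are $(x,y)\in\operatorname{gph}G$ and $\rho>0$ with
$$\|x\|<1/n,\qquad\|y+h(x)\|<\varphi(\rho)/n,\qquad\mathrm d\big(0,(G+h)(B(x,\rho))\big)>0 .$$
Like $U(a,n)$, this set is open. For $h\in V_n$, the corresponding point $x$ satisfies
$$n\,\mathrm d(0,(G+h)(x))<\varphi\big(\mathrm d(x,(G+h)^{-1}(0))\big).$$
So $G+h$ is not $\varphi$-subregular if $h\in\bigcap_nV_n$. It remains to show that $V_n$ is dense. We do this by closing a gap almost completely, while changing nothing on the outer half of its ball.

After translation and scaling, the bump $\beta$ satisfies $\beta(0)=1$ and vanishes outside $B(0,\frac12)$. Let $L$ be a bound for $|\beta|$ and $\|D\beta\|$.

Let $W\subset\mathcal P_1$ be open and nonempty. Choose a nonempty open set $W'$ and $a>0$ such that $W'+g\subset W$ for all $g\in\mathcal P_1$ with
$$\sup_X\|g\|\le La,\qquad\sup_X\|Dg\|\le La.\tag{4.1}$$
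Since $a>\theta_1(G)$, the set $U(a,2n)$ from the proof of Theorem 2.3 is dense. Take $h_0\in W'\cap U(a,2n)$ and put $F:=G+h_0$. There are $(x_0,y_0)\in\operatorname{gph}F$ and $\rho\in(0,\frac1{2n})$ with
$$\|x_0\|<\tfrac1{2n},\qquad\|y_0\|<a\rho,\qquad\mathrm d\big(0,F(B(x_0,\rho))\big)>0 .$$
Since $0\in F(0)$, the ball $B(x_0,\rho)$ does not contain $0$. Therefore
$$g(x):=-\beta\big((x-x_0)/\rho\big)\,y_0$$
belongs to $\mathcal P_1$, and $sg$ satisfies (4.1) for all $s\in[0,1]$.

Consider the function
$$m(s):=\mathrm d\big(0,(F+sg)(B(x_0,\rho))\big),\qquad s\in[0,1].$$
It is Lipschitz because $g$ is bounded. We have $m(0)>0$, and $m(1)=0$ because $y_0+g(x_0)=0$. By the intermediate value theorem, some $s\in(0,1)$ satisfies
$$0<m(s)<\eta:=\min\{m(0),\ \varphi(\rho/2)/n\}.$$
Choose $x\in B(x_0,\rho)$ and $y\in(F+sg)(x)$ with $\|y\|<\eta$. Since $\|y\|<m(0)$, we must have $g(x)\ne0$. Hence $\|x-x_0\|\le\rho/2$. It follows that $\|x\|<1/n$ and $B(x,\rho/2)\subset B(x_0,\rho)$. Together with $m(s)>0$, this shows that $h_0+sg\in V_n$, with radius $\rho/2$. As $h_0+sg\in W$, the set $V_n$ is dense.

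For the last assertion take $\varphi(t)=\exp(-1/t)$. Every Hölder subregular multifunction is $\varphi$-subregular for this gauge.

2. We may assume that the norm of $X$ satisfies (1.1). Fix $e^*\in\mathcal S_{Y^*}$ and $e\in Y$ with $\langle e^*,e\rangle=1$, and put
$$G_0(x):=\{y\mid\langle e^*,y\rangle\ge-\|x\|^2\}.$$
For every $x$ we have $(0,-e^*)\in\hat N_{2\|x\|}((x,-\|x\|^2e);\operatorname{gph}G_0)$. Hence $(0,0)\in\operatorname{Cr}G_0$.

Let $h\in\mathcal P_1$ and $f(x):=\langle e^*,h(x)\rangle-\|x\|^2$. Then
$$S:=(G_0+h)^{-1}(0)=\{f\le0\},\qquad\mathrm d(0,(G_0+h)(x))=\max\{f(x),0\}.$$
Let $x\notin S$, and put $d:=\mathrm d(x,S)\in(0,\|x\|]$ and $\lambda:=2f(x)/d$. Apply (E) to $\max\{f,0\}$, with the metric given by $\lambda\|\cdot\|$ and the starting point $x$. The resulting point $x'$ satisfies $\|x'-x\|\le d/2$. Hence $f(x')>0$, $\|x'\|\ge d/2$, and
$$f(x'+u)\ge f(x')-\lambda\|u\|\quad\text{for all small }u.$$

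Take $u_j$ from (1.1) with $z=x'$, and add these inequalities for $u=\pm u_j$. Using the differentiability of $h$ and the inequality $s^2-t^2\ge2t(s-t)$, we obtain
$$-2\lambda\|u_j\|\le f(x'+u_j)+f(x'-u_j)-2f(x')\le-2c\|x'\|\|u_j\|+o(\|u_j\|).$$
Thus $\lambda\ge c\|x'\|\ge cd/2$, which means $d^2\le(4/c)f(x)$. □

For separable $X$, the conclusion of part 1 therefore holds for all $G$ with $\theta_1(G)=0$ exactly when $X$ is Asplund. For nonseparable Asplund spaces $X$ we have proved it only under the bump assumption.

Theorems 3.2 and 4.2 together give the following strengthening of (A) and (B).

**Corollary 4.3.** *Let $X$ admit a Lipschitz $C^1$ bump, let $Y$ be Asplund, and let $G$ have closed graph. The following statements are equivalent.*

1. *$(0,0)\notin\operatorname{Cr}G$.*
2. *$G+h$ is subregular for every 1-flat $h$.*
3. *For a non-meagre set of $h\in\mathcal P_1$, the multifunction $G+h$ is Hölder subregular, with an exponent that may depend on $h$.*

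*Proof.* The implication 1⇒2 is Theorem 3.2(2). The implication 2⇒3 follows from Baire's theorem, and 3⇒1 follows from Theorem 4.2(1). □

*Remark 4.4.*

1. Theorem 4.2(1) does not extend to $\mathcal P_r$ with $r\ge2$. For $g(x_1,x_2)=x_1x_2$ we have $\theta_r(g)=0$ for all $r$. If $h\in\mathcal P_2$, then $\|D(g+h)(x)\|\ge\|x\|/2$ near $0$. The application of (E) in the proof of Theorem 4.2(2), now to $|g+h|$, gives $\mathrm d(x,(g+h)^{-1}(0))^2\le8|(g+h)(x)|$ near $0$.
2. Statement (B) does not require a closed graph, and neither do our conclusions on generic failure when $(0,0)$ belongs to the critical limit set. Indeed, closing the graph does not change the $\epsilon$-normals at the original graph points, and it commutes with the addition of a continuous $h$. By continuity it also preserves $\varphi$-subregularity. So failure for the closure implies failure for the original multifunction.
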